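# Arbitrarily Varying Wiretap Channel with a Few Bits of the State Sequence Known at the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetrizable arbitrarily varying channel is useless without common randomness, but the obstruction disappears when the receiver knows the state sequence. This paper asks how much of that knowledge is needed. The alphabets are finite, the states are unconstrained, and the random code capacity is assumed positive. The receiver learns the value of a $K$-valued function of the state sequence. The function may be drawn at random, and the draw is hidden from the transmitter and the jammer.

Under strong secrecy, the least attainable error probability $\varepsilon_K$ is shown to be the same at all positive rates below the random code secrecy capacity. If $L$ is the symmetrizability of the main channel, then
$$\Big(1-\frac{K}{L+1}\Big)^+\le \varepsilon_K\le\psi(K,L),$$
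where $\psi$ is a hypergraph coloring constant with $K\psi(K,L)\to L/(L+1)$ as $K\to\infty$. Both bounds are attained for all $K$ and $L$. Every binary-input channel attains the upper bound, so a symmetrizable one needs $\log(1/\epsilon)+O(1)$ bits to reach error $\epsilon$. An explicit noiseless channel attains the lower bound. For $L=1$, a single bit raises its capacity from zero to the random code capacity. No bounded number of bits can do this for a symmetrizable channel whose transition probabilities are all positive.

## I. Introduction

The capacity of an arbitrarily varying channel (AVC) depends on the class of codes. Blackwell et al. [2] determined it for random codes, which use common randomness (CR). Ahlswede [3] showed that the capacity of stochastic codes is either the same number or zero. By the results of Ericson [4] and Csiszár and Narayan [5], it is zero exactly when the jammer can imitate the transmitter, that is, when the AVC is symmetrizable. The dichotomy persists for the arbitrarily varying wiretap channel (AVWC) [6].

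Giving the state sequence to the receiver removes the dichotomy. Stambler [7] proved this for the AVC. He and Luo [1] compared the AVWC with its counterpart in which the receiver knows the states (AVWC-CSR). They concluded that stochastic codes are as good as random codes in the second model, although they can fail completely in the first. Their two models are $N\log|\mathcal S|$ bits of side information apart. It is natural to ask how many of those bits are responsible for the difference.

Other remedies for symmetrizability are well understood. Hughes [8] and Blinovsky et al. [9] studied list decoding, where the smallest useful list size is $L+1$ for an integer $L$ called the symmetrizability. Non-vanishing error probabilities for list codes were considered in [10]. A constant amount of CR suffices for any fixed positive error probability [11], [12, Lemma 8]. Rate-limited state information at the decoder has been studied for random states and noise [13], [14]. We know of no work on a bounded description of an adversarial state sequence.

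The difficulty is that the description is computed from the states alone. It depends neither on the message nor on the channel output, so it cannot simply point to an entry of the receiver's list. The following results are obtained.

- *Error floor.* A $K$-valued description leaves an error floor $\varepsilon_K$ that depends only on the main AVC. The floor is attained, with strong secrecy, at every positive rate below the random code secrecy capacity.
- *Exact range of the floor.* Among AVCs of symmetrizability $L$, the largest floor is $\psi(K,L)$ and the smallest is $(1-K/(L+1))^+$. The largest value is taken by every binary-input AVC. These statements allow a randomly drawn description function. With a fixed function the floor is still $O(1/K)$.
- *When a bounded description suffices.* For every $K\ge2$ there is an AVC on which $K$ values give the random code capacity and $K-1$ values give capacity zero. For symmetrizable AVCs with binary input, or with strictly positive transition probabilities, no constant $K$ gives positive capacity.

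That $\varepsilon_K\to0$ can also be deduced from [7] and [11], by disclosing the states of a short prefix. The contribution here is the exact floor and the possibility that it vanishes. The main tool is a code in which the set of impostor messages can be computed from the states alone, while the receiver computes the same set together with the true message.

Section II collects known results and defines $\psi$. Section III gives the model and the theorems. Section IV constructs the code just mentioned, and Section V proves the theorems. Section VI discusses examples, and Section VII concludes.

## II. Preliminaries

All alphabets are finite, $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. The probability mass functions on $\mathcal S$ form the set $\mathcal P(\mathcal S)$. As in [1], an AVWC is a pair of families $\mathcal W=\{W_s:s\in\mathcal S\}$ and $\mathcal V=\{V_s:s\in\mathcal S\}$ of channels from $\mathcal X$ to $\mathcal Y$ and $\mathcal Z$. The outputs under the state sequence $s^N$ are $Y^N(s^N)$ and $Z^N(s^N)$. For $q\in\mathcal P(\mathcal S)$, let $Y_q$ be the output of $W_q=\sum_sq(s)W_s$.

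### A. Some known results of AVC and AVWC

The random code capacity is $C^{RC}(\mathcal W)=\max_X\min_qI(X;Y_q)$. By compactness, it is positive if and only if no $W_q$ has all rows equal. **Throughout the paper we assume $C^{RC}(\mathcal W)>0$.** Three known results are used.

**Symmetrizability [8].** An AVC is *$\ell$-symmetrizable* if there is a channel $U:\mathcal X^\ell\to\mathcal P(\mathcal S)$ such that
$$\sum_sU(s|x_1,\dots,x_\ell)W_s(y|x_0) \tag{1}$$
is invariant under all permutations of $x_0,\dots,x_\ell$. There is a largest such $\ell\ge0$, denoted by $L$. Fixing arguments of $U$ shows that the AVC is $\ell$-symmetrizable for all $\ell\le L$. It is called symmetrizable if $L\ge1$.

**Error exponent [2], [4].** There are $r,E>0$ such that, for all large $N$, some random code has at least $2^{rN}$ messages and maximal error probability at most $2^{-EN}$.

**Secrecy capacity [12, Theorem 6].** Let $C_s^{RC}(\mathcal W,\mathcal V)$ be the secrecy capacity of random codes under the criterion $\max_{s^N}I(M;Z^N(s^N)|G)\to0$. Here $G$ is the CR, which selects a stochastic code. Then
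$$C_s^{RC}=\lim_{N\to\infty}\frac1N\sup_{U\to X^N}\Big[\min_qI(U;Y_q^N)-\max_{s^N}I(U;Z^N(s^N))\Big]. \tag{2}$$
Including a random permutation of the messages in $G$ shows that average and maximal error give the same capacity. If $\mathcal Z$ is a singleton, then $C_s^{RC}=C^{RC}$.

### B. Colorings of uniform hypergraphs

Let $k>L$, and let $\chi$ color the $L$-subsets of $[k]$ with at most $K$ colors. The *faces* of an $(L+1)$-set $B$ are its $L$-subsets. Let $\nu_\chi(B)$ be the number of distinct colors on the faces of $B$. With $B$ uniformly distributed over the $(L+1)$-subsets of $[k]$, define
$$\psi_k(K,L)=1-\max_\chi\frac{E[\nu_\chi(B)]}{L+1},\qquad \psi(K,L)=\lim_{k\to\infty}\psi_k(K,L). \tag{3}$$
Restricting a coloring of $[k+1]$ to a random $k$-subset shows that $\psi_k$ is non-decreasing in $k$. Hence the limit exists.

**Proposition 1.** We have $\psi(K,L)\ge \frac{L}{(L+1)K}$, with equality if $K=1$ or $L\le1$. For every prime $p\le K$,
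$$\psi(K,L)\le\frac{L}{(L+1)p}+\frac{L^2(L+1)}{4p^2}.$$
Consequently, $K\psi(K,L)\to L/(L+1)$ as $K\to\infty$. Moreover, $\psi(2,2)=5/12$.

The proof is in Appendix A.

## III. Communication Model and Main Results

### A. AVWC with a description of the states at the receiver

**The definitions**

**Definition 1.** *($K$-description code)* A $K$-description code with length $N$ and $n$ messages consists of

- a stochastic encoder $F$ from $[n]$ to $\mathcal X^N$;
- a seed $\Theta$, independent of the message, the encoder and the channel noise;
- a description function $h_\Theta:\mathcal S^N\to[K]$;
- a decoder $\phi_\Theta:\mathcal Y^N\times[K]\to[n]$.

The receiver outputs $\phi_\Theta(Y^N(s^N),h_\Theta(s^N))$. The description is *fixed* if $\Theta$ is constant.

Let $\lambda_m(s^N)$ be the error probability of message $m$, averaged over $\Theta$, the encoder and the noise. With $M$ uniform on $[n]$, put
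$$\lambda=\max_{s^N}\max_m\lambda_m(s^N),\qquad\bar\lambda=\max_{s^N}E[\lambda_M(s^N)].$$
The *leakage* of the code is $\max_{s^N}I(M;Z^N(s^N))$.

**Remark 1.** The seed is not CR, because the transmitter does not see it. It models a receiver who privately chooses one $K$-ary question about the states, independently of what he receives. Giving the seed and the description to the eavesdropper would not change the leakage. A fixed description with $K=1$ gives the stochastic codes for the AVWC of [1], and $h(s^N)=s^N$ gives the AVWC-CSR.

**Definition 2.** *(Error floor)* The error floor of $\mathcal W$ is
$$\varepsilon_K(\mathcal W)=\liminf_{n\to\infty}\ \inf\bar\lambda,$$
where the infimum is over $K$-description codes with $n$ messages and any length. Restricting to fixed descriptions defines $\varepsilon_K^{\rm fix}(\mathcal W)\ge\varepsilon_K(\mathcal W)$.

By definition, no sequence of codes with growing message sets beats the floor, even at rate zero and without secrecy.

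**Attainability of the floor**

**Theorem 2.** Let $0<R<C_s^{RC}(\mathcal W,\mathcal V)$, $K\ge1$ and $\delta>0$. For all large $N$ there is a $K$-description code with rate at least $R$, leakage below $\delta$, and $\lambda<\varepsilon_K(\mathcal W)+\delta$. The same holds for fixed descriptions with $\varepsilon^{\rm fix}_K$ in place of $\varepsilon_K$.

### B. The value of the error floor

**Theorem 3.** *(General bounds)* For every AVC of symmetrizability $L$ and every $K\ge1$,
$$\Big(1-\frac K{L+1}\Big)^+\le\varepsilon_K(\mathcal W)\le\psi(K,L). \tag{4}$$
For $K\ge L+1$, we also have $\varepsilon^{\rm fix}_K(\mathcal W)\le L/\lfloor K/(L+1)\rfloor$. If $L=1$, then $\varepsilon^{\rm fix}_K(\mathcal W)\le1/(2K)$ for all $K$.

At $K=1$ both sides of (4) equal $L/(L+1)$, the error of guessing from Hughes's list. The next two theorems show that neither side can be improved for any $K$ and $L$. Example 1 provides binary-input AVCs of every symmetrizability $L\geq1$.

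**Theorem 4.** *(The upper bound is attained)* Suppose that $|\mathcal X|=2$, or that a deterministic $U$ makes (1) symmetric with $\ell=L$. Then $\varepsilon_K(\mathcal W)=\psi(K,L)$ for every $K$.

**Theorem 5.** *(The lower bound is attained)* For every $L\ge1$ there is an AVC with symmetrizability $L$, with $L+2$ input letters and with all transition probabilities in $\{0,1\}$, such that
$$\varepsilon_K(\mathcal W)=\Big(1-\frac K{L+1}\Big)^+\ \text{ for every }K,\qquad\varepsilon^{\rm fix}_{L+1}(\mathcal W)=0.$$

A vanishing floor on a symmetrizable AVC requires zeros in the transition matrices.

**Theorem 6.** If $L\ge1$ and $w=\min_{s,x,y}W_s(y|x)>0$, then $\varepsilon_K(\mathcal W)\ge\frac12K^{-1-2/w}$.

### C. The secrecy capacity

**Corollary 7.** Require $\lambda$ and the leakage to vanish, and allow $K_N$ description values at length $N$.

1. If $K_N\to\infty$ and $\log K_N=o(N)$, the secrecy capacity is $C_s^{RC}(\mathcal W,\mathcal V)$. Fixed descriptions suffice.
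2. If $K_N=K$ is constant, the secrecy capacity is $C_s^{RC}(\mathcal W,\mathcal V)$ when $\varepsilon_K(\mathcal W)=0$, and zero otherwise.

## IV. Basic Result for Identifying Impostors

This section gives each message $j$ two scores. The score $a_j$ is computed from the states and the score $b_j$ from the output. A small score means that $j$ is a plausible explanation of the output.

**Lemma 8.** There are constants $\eta,\gamma>0$, depending only on $\mathcal W$, with the following property. For every $n$ there are a length $N$, a deterministic encoder for $n$ messages, and maps $a:\mathcal S^N\to[0,\infty)^n$ and $b:\mathcal Y^N\to[0,\infty)^n$ such that, for every $s^N$:

1. at most $L$ of the scores $a_j=a_j(s^N)$ are smaller than $\eta$;
2. if the message $M$ is uniform and $b_j=b_j(Y^N(s^N))$, then
$$\xi=\max\Big\{b_M,\ \max_{j\ne M}|a_j-b_j|\Big\}\quad\text{satisfies}\quad E[\xi]\le\gamma/\sqrt n.$$

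**Proof of Lemma 8**

The proof has three steps.

- Step 1 defines distances $d_j$ and shows that at most $L+1$ of them can be small. It is a quantitative form of the symmetrization argument in [8].
- Step 2 defines the encoder and the scores.
- Step 3 compares the scores, using the standard bound on the influences of a smoothed function [15, Chs. 2 and 8].

For a finite index set $\mathcal I$, give $\mathcal X^{\mathcal I}$ the uniform distribution. For a vector-valued function $G$ on it, let $\|G\|^2=E|G(c)|^2$, where $|\cdot|$ is the Euclidean norm. Let $E_j$ average over the coordinate $c_j$. For $0<\rho\le1$, put
$$T_j=\rho\,\mathrm{Id}+(1-\rho)E_j,\qquad T=\prod_jT_j.$$
These operators commute and are contractions. Define
$$W_s^\rho(\cdot|x)=\rho W_s(\cdot|x)+\frac{1-\rho}{|\mathcal X|}\sum_{x'}W_s(\cdot|x').$$
For $\sigma:\mathcal X^{\mathcal I}\to\mathbb R^{\mathcal S}$, let
$$(\Lambda_j\sigma)(c)=\sum_s\sigma_s(c)W^\rho_s(\cdot|c_j).$$
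By the Cauchy–Schwarz inequality, $\|\Lambda_j\sigma\|\le\sqrt{|\mathcal S|}\,\|\sigma\|$. The same bound holds with $W$ in place of $W^\rho$.

**Proof of Step 1.** Let $\mathcal K_j$ be the compact convex set of functions $\Lambda_j\sigma$ for which $\sigma$ takes values in $\mathcal P(\mathcal S)$ and does not depend on $c_j$. Let $d_j(G)$ be the distance from $G$ to $\mathcal K_j$. It is 1-Lipschitz in $G$.

For $i\neq j$, the contraction $E_i$ maps $\mathcal K_j$ into itself. Hence, if $G$ does not depend on $c_i$, deleting the coordinate $i$ does not change $d_j(G)$.

For $\mathcal I=\{0,\dots,L+1\}$, let $\Delta(\rho)$ be the distance from $\mathcal K_0$ to the subspace of symmetric functions. Since $\mathcal W$ is not $(L+1)$-symmetrizable, compactness gives $\Delta(1)>0$. By continuity, we may fix $\rho<1$ with $\eta:=\Delta(\rho)>0$. We claim that, for every $\mathcal I$ and $G$,
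$$|\{j\in\mathcal I:d_j(G)<\eta\}|\le L+1. \tag{5}$$

Suppose not, and label $L+2$ such indices $0,\dots,L+1$. After averaging out all other coordinates, we have $\|G-H_j\|<\eta$ with $H_j\in\mathcal K_j$ for each of these indices. For a permutation $\pi$, write $(\pi G)(c)=G(c_{\pi(0)},\dots,c_{\pi(L+1)})$. Then $\pi H_{\pi^{-1}(0)}$ belongs to $\mathcal K_0$ and is at distance less than $\eta$ from $\pi G$. Averaging over $\pi$ gives an element of $\mathcal K_0$ at distance less than $\eta$ from a symmetric function. This contradiction proves (5). $\blacksquare$

**Proof of Step 2.** Take $N=n|\mathcal X|^n$, and split the positions into groups of size $n$, one group for each $c\in\mathcal X^{[n]}$. Message $m$ sends the letter $c_m$ throughout group $c$. Let $\tau(c)$ and $\hat G(c)$ be the types of the states and of the outputs in group $c$, and put $\sigma=T\tau$. The values of $\sigma$ lie in $\mathcal P(\mathcal S)$.

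Introduce an extra coordinate $c_0$, on which $\sigma$ does not depend. For $j\in[n]$, define
$$a_j=d_j(\Lambda_0\sigma),\qquad b_j=d_j(T\hat G).$$
Since $d_0(\Lambda_0\sigma)=0$, property 1 follows from (5). $\blacksquare$

**Proof of Step 3.** Suppose that $m$ is sent. The mean of $\hat G$ is
$$G_m(c)=\sum_s\tau_s(c)W_s(\cdot|c_m).$$
Each $\hat G(c)$ is an average of $n$ independent random unit vectors, so $E\|\hat G-G_m\|^2\le1/n$.

Put $\iota_m=\|\sigma-E_m\sigma\|$. Consider the orthogonal decomposition $\tau=\sum_{J\subseteq[n]}\tau^J$, where $\tau^J=\prod_{j\in J}(\mathrm{Id}-E_j)\prod_{j\notin J}E_j\,\tau$. Since $\|\tau\|\le1$,
$$\sum_m\iota_m^2=\sum_J|J|\rho^{2|J|}\|\tau^J\|^2\le\frac1{1-\rho^2}. \tag{6}$$

Let $T'=\prod_{j\ne m}T_j$ and $\sigma'=T'\tau$. Then $E_m\sigma'=E_m\sigma$ and $\|\sigma'-E_m\sigma\|=\iota_m/\rho$. The function $T'G_m=\sum_s\sigma'_sW_s(\cdot|c_m)$ is therefore within $\sqrt{|\mathcal S|}\,\iota_m/\rho$ of $\sum_s(E_m\sigma)_sW_s(\cdot|c_m)$. Applying $T_m$ to both functions gives
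$$\|T\hat G-\Lambda_mE_m\sigma\|\le\|\hat G-G_m\|+\sqrt{|\mathcal S|}\,\iota_m/\rho. \tag{7}$$
As $\Lambda_mE_m\sigma\in\mathcal K_m$, the right side of (7) bounds $b_m$.

Now let $j\ne m$. The function $\Lambda_0E_m\sigma$ does not depend on $c_m$. Deleting that coordinate and renaming $c_0$ as $c_m$ shows that
$$d_j(\Lambda_0E_m\sigma)=d_j(\Lambda_mE_m\sigma).$$
The left side is within $\sqrt{|\mathcal S|}\,\iota_m$ of $a_j$. The right side differs from $b_j$ by at most the bound in (7). Thus
$$\xi\le\|\hat G-G_M\|+2\sqrt{|\mathcal S|}\,\iota_M/\rho .$$
By (6), property 2 holds with $\gamma=1+2\sqrt{|\mathcal S|}/(\rho\sqrt{1-\rho^2})$. $\blacksquare$

## V. Proofs of the Main Theorems

Two conventions are used in the converse proofs. A *sample* of a code is a pair $(M_j,X_j^N)$ consisting of a uniform message and its encoding. Also, the average error probability is at most $\bar\lambda$ under any random state sequence that is independent of the transmitted sample and of $\Theta$.

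### A. Proof of Theorem 2

The code has three blocks and applies the elimination technique of [3] twice. Step 2 is the constant-size version of that technique, as in [11]. Assume $\delta<1$ and put $\delta'=\delta/6$.

**Step 1.** Choose $n$ with $\delta'nE>\log|\mathcal S|$ for which some $K$-description code with $n$ messages has $\bar\lambda<\varepsilon_K+\delta'$. This code is the first block. Its length $N_1$ does not depend on $N$.

**Step 2.** The second block has length $N_2=\lceil\sqrt N\rceil$. For large $N$ there is a random code of this length with $N^4$ messages and maximal error at most $2^{-EN_2}$. Draw $n$ independent realizations of it.

Fix a message and a state sequence. By Markov's inequality, the probability that at least $\delta'n$ realizations have error above $\delta'$ is at most $2^n(2^{-EN_2}/\delta')^{\delta'n}$. By the choice of $n$, this bound multiplied by $N^4|\mathcal S|^{N_2}$ tends to zero. Hence there are $n$ codes whose mean error is at most $2\delta'$ for every message and state sequence.

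**Step 3.** The third block has length $N-N_1-N_2$. For large $N$ there is a random code of this length with at least $2^{NR}$ messages whose maximal error and conditional leakage are below $\delta'$. It has at most $2|\mathcal Y|^N$ messages, because its error is below $1/2$. Draw $N^4$ independent realizations of it.

Errors lie in $[0,1]$ and leakages in $[0,N\log|\mathcal X|]$. By Hoeffding's inequality, any one of the empirical means exceeds $2\delta'$ with probability $\exp(-\Omega(N^2))$. There are only exponentially many messages and state sequences. Hence there are $N^4$ stochastic codes whose mean errors and mean leakages are all at most $2\delta'$.

**Step 4.** The transmitter draws independent uniform indices $G_1\in[n]$ and $G_2\in[N^4]$. It sends $G_1$ in the first block, $G_2$ with code number $G_1$ in the second, and the message with code number $G_2$ in the third. The receiver decodes in this order.

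For every message and state sequence, the error is less than $\varepsilon_K+5\delta'$. Given $G_2$, the first two blocks are independent of the message and the third block. The leakage is therefore at most $2\delta'$. The description is fixed whenever that of the first block is. $\blacksquare$

### B. Proof of Theorem 3

**The lower bound.** Take independent samples indexed by $0,\dots,L$. Transmit sample $0$, and generate the states by applying $U$ from (1) letter by letter to the other $L$ codewords. The joint law of the samples and $Y^N$ is invariant under permutations of the samples.

The decoded message lies in $\{\phi_\Theta(Y^N,k):k\in[K]\}$. When the $L+1$ messages are distinct, this set contains at most $K$ of them. Hence
$$1-\bar\lambda\le \frac K{L+1}+\frac1n\binom{L+1}2 .$$
Let $n\to\infty$.

**The upper bound.** Use the code of Lemma 8 and put $\delta=n^{-1/4}$. For a threshold $0<\theta<\eta$, let
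$$A=\{j:a_j<\theta\},\qquad B=\{j:b_j<\theta\}.$$
Then $|A|\le L$. Call $\theta$ *clean* if $\delta<\theta<\eta-\delta$ and $|\theta-a_j|>\delta$ for all $j$ with $a_j<\eta$. If $\theta$ is clean, $\xi\le\delta$ and $a_M\ge\eta$, then
$$M\notin A\quad\text{and}\quad B=A\cup\{M\}. \tag{8}$$
Take $\theta$ uniform on $(0,\eta)$. For every $s^N$, the probability that (8) fails is at most
$$(2L+2)\frac\delta\eta+\frac{\gamma}{\delta\sqrt n}+\frac Ln,$$
which tends to zero.

Let $\chi$ attain $\psi_{n+L}(K,L)$. For each $(L+1)$-set $B'$ and each color $k$ occurring on its faces, fix $g(B',k)\in B'$ such that the face omitting $g(B',k)$ has color $k$. The seed is $\Theta=(\theta,\pi)$, where $\pi$ is an independent uniform permutation of $[n+L]$.

Let $D$ consist of the first $L-|A|$ integers greater than $n$. The description is $k=\chi(\pi(A\cup D))$. Under (8), the receiver finds $D$ from $|B|$ and outputs
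$$\pi^{-1}\big(g(\pi(B\cup D),k)\big).$$
Event (8) is independent of $\pi$. Given this event, $\pi(B\cup D)$ is a uniform $(L+1)$-set and $\pi(M)$ is a uniform element of it. Each $(L+1)$-set $B'$ has exactly $\nu_\chi(B')$ elements that are decoded correctly. The conditional error is thus $\psi_{n+L}(K,L)\le\psi(K,L)$.

**Fixed descriptions.** Consider the thresholds $t\eta/(L+2)$ for $t\in[L+1]$. For large $n$, each score below $\eta$ spoils at most one of them, so one of them is clean. Let $K'=\lfloor K/(L+1)\rfloor$. The description consists of a clean index $t$ and the value $\sum_{j\in A}j\bmod K'$.

Under (8), subtracting this value from $\sum_{j\in B}j$ gives $M\bmod K'$. That identifies $M$ in $B$ unless $M$ is congruent to an element of $A$. The latter event has probability at most $L\lceil n/K'\rceil/n$, which tends to $L/K'$.

For $L=1$ no index is needed. Describe $j\bmod K$, where $j$ is the only message with $a_j<\eta$, if there is one. The receiver forms $B=\{i:b_i<\eta/2\}$. When $\xi<\eta/2$, this set is $\{M\}$ or $\{M,j\}$.

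In the second case the receiver outputs the element whose residue differs from the description. If both residues agree with it, he outputs the winner in a fixed tournament on that residue class, chosen so that no element beats more than half of the class. An error then requires $j$ to beat $M$. This has probability at most $\lceil n/K\rceil/(2n)$, which tends to $1/(2K)$. $\blacksquare$

### C. Proof of Theorem 4

By Theorem 3, it suffices to prove $\varepsilon_K\ge\psi_k(K,L)$ for $L\geq1$ and every $k>L$. Fix a code with $n$ messages and take $k$ independent samples of it.

- Step 1 constructs, on one probability space, a state sequence $S^N[A]$ for each $L$-subset $A\subseteq[k]$ and an output $Y^N[B]$ for each $(L+1)$-subset $B\subseteq[k]$. For every $j\in B$, the sequence $S^N[B\setminus\{j\}]$ is independent of sample $j$. Given this sequence and sample $j$, the output $Y^N[B]$ follows the channel law with input $X_j^N$.
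- Step 2 reads the description function as a coloring.

**Proof of Step 1.** Suppose first that $U$ is deterministic. Apply it letter by letter to the codewords indexed by $A$, in increasing order, to obtain $S^N[A]$. Draw $Y^N[B]$ from the product of the symmetric laws (1) for the codewords indexed by $B$. The required properties are immediate.

Now let $\mathcal X=\{0,1\}$. Averaging over permutations of its arguments, we may take $U$ symmetric. Write $U_t$ for its value on arguments of weight $t$. Write $Q_t$ for the law (1) when $x_0,\dots,x_L$ have weight $t$.

The joint law $U_t(s)W_s(y|x)$ has marginals $U_t$ and $Q_{t+x}$. These laws can therefore be glued into a Markov chain
$$Y^{(0)}-S^{(0)}-Y^{(1)}-S^{(1)}-\cdots-S^{(L)}-Y^{(L+1)}$$
in which $(S^{(t)},Y^{(t+x)})$ has law $U_t(s)W_s(y|x)$ for $x=0,1$. Take an independent copy of the chain for each position $i$, independently of the samples. With $t_i(A)=\sum_{j\in A}X_{j,i}$, set
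$$S_i[A]=S_i^{(t_i(A))},\qquad Y_i[B]=Y_i^{(t_i(B))}.$$
For $A=B\setminus\{j\}$ we have $t_i(B)=t_i(A)+X_{j,i}$. Given all samples, the pairs $(S_i[A],Y_i[B])$ are thus independent, with laws $U_{t_i(A)}(s)W_s(y|X_{j,i})$. Since $t_i(A)$ does not involve sample $j$, the required properties hold. $\blacksquare$

**Proof of Step 2.** Draw $\Theta$ independently, and let $\chi(A)=h_\Theta(S^N[A])$. By Step 1, for all $j\in B$,
$$\Pr\{\phi_\Theta(Y^N[B],\chi(B\setminus\{j\}))=M_j\}\ge1-\bar\lambda.$$
If the $k$ messages are distinct, at most $\nu_\chi(B)$ of these events occur for a given $B$. Averaging over $B$ and $j$ gives
$$1-\bar\lambda\le1-\psi_k(K,L)+\frac1n\binom k2 .$$
Let $n\to\infty$. $\blacksquare$

### D. Proof of Theorem 5

The channel hides the input in a multiset, and also adds it to a register that the jammer has masked. Adding up many masks, so that only one informative term survives, is similar to van Dam's one-bit protocol with nonlocal boxes [16].

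**The channel.** Let $\mathbb Z_{L+1}=\{0,\dots,L\}$ and $\mathcal X=\mathbb Z_{L+1}\cup\{*\}$. We use non-negative integer vectors indexed by $\mathbb Z_{L+1}$, and call the sum of the entries the weight. Let $u(x)$ be the unit vector at $x\in\mathbb Z_{L+1}$, and let $u(*)=0$.

A state is a pair $(z,v)$. Here $z$ is a vector of weight at most $L$. The array $v$ has one register $v(t)\in\mathbb Z_{L+1}$ for every vector $t$ of weight at most $2L+1$. On input $x$ the output is $(y,v')$, where
$$y=z+u(x).$$
The array $v'$ equals $v$, except that $v'(y)=v(y)+x$ when $x\ne*$.

Under every $W_q$, the mean weight of $y$ is larger by one for $x=0$ than for $x=*$. Hence $C^{RC}>0$. Choosing $z=\sum_{j=1}^Lu(x_j)$ and $v$ uniform makes the output law symmetric in $x_0,\dots,x_L$. Thus the channel is $L$-symmetrizable.

**The code.** Let $n>L$. There is one position for each non-empty set $e\subseteq[n]$ with $|e|\le L+1$. At position $e$, message $j$ sends the letter $x_e(j)$. This is the rank of $j$ in $e$, counted from $0$, if $j\in e$, and it is $*$ otherwise.

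With coordinatewise inequalities, define
$$A=\{j:z_e\ge u(x_e(j))\text{ for all }e\},\qquad B=\{j:y_e\ge u(x_e(j))\text{ for all }e\}.$$
The set $A$ is a function of the states and $B$ is a function of the output. Different members of $e$ send different letters at position $e$. Therefore $B=A\cup\{m\}$ when $m$ is sent. Also $|A|\le L$, because an $(L+1)$-subset $e\subseteq A$ would force $z_e$ to have weight at least $L+1$.

For each $e$ with $|e|=|A|+1$, let
$$t_e=z_e+\sum_{j\in e\setminus A}u(x_e(j)).$$
The description is $h=\sum_{|e|=|A|+1}v_e(t_e)\in\mathbb Z_{L+1}$.

Suppose that $m\notin A$. Then $|B|=|A|+1$ and
$$t_e=y_e+\sum_{j\in e\setminus B}u(x_e(j)),$$
so the receiver knows every $t_e$. At position $e$ the channel can change only the register $y_e$. For $|e|=|B|$, we have $t_e=y_e$ if and only if $e=B$. Consequently,
$$\sum_{|e|=|B|}v'_e(t_e)-h=x_B(m).$$
This is the rank of $m$ in $B$, and it determines $m$. Hence $\bar\lambda\le L/n$ and $\varepsilon^{\rm fix}_{L+1}=0$. By the lower bound in (4), the symmetrizability is exactly $L$.

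For $K\le L$, take $\Theta$ uniform on $\mathbb Z_{L+1}$ and describe $\min\{(h+\Theta)\bmod(L+1),\,K-1\}$. The receiver subtracts $\Theta$ and proceeds as before. He recovers $h$ with probability $K/(L+1)$, independently of the message. This matches the lower bound in (4). $\blacksquare$

### E. Proof of Theorem 6

We need the following case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [17]. Appendix B gives a short proof.

**Lemma 9.** Let $(S_i,Y_i)$, $i\in[N]$, be independent pairs with $P_{S_i|Y_i}(s|y)\ge wP_{S_i}(s)$, where $0<w<1$. For every set $\mathcal A$ of positive probability,
$$E\big[\ln\Pr\{S^N\in\mathcal A|Y^N\}\big]\ge w^{-1}\ln\Pr\{S^N\in\mathcal A\}.$$

Let $U$ make (1) symmetric with $\ell=1$, and condition on $\Theta$. For each $x^N$, let $k(x^N)$ be a most likely value of $h_\Theta(S^N)$ when $S^N$ has law $\prod_iU(\cdot|x_i)$. This value has probability at least $1/K$.

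Take two independent samples. With probability at least $1/K-1/n$, their messages differ and $k(X_0^N)=k(X_1^N)$. Fix such samples and call the common value $k$.

In experiment $j\in\{0,1\}$, sample $j$ is transmitted and the states are generated by $U$ from the other codeword. Both experiments have the same output law $Q$. Let $p_j(y^N)$ be the conditional probability, in experiment $j$, that the description is $k$ given the output $y^N$. Bayes' rule shows that Lemma 9 applies, so $E_Q[\ln p_j]\ge-w^{-1}\ln K$.

On observing $(y^N,k)$, the decoder is wrong in at least one of the two experiments. The sum of the two error probabilities is therefore at least
$$E_Q[\min\{p_0,p_1\}]\ge E_Q[p_0p_1]\ge\exp\big(E_Q[\ln p_0+\ln p_1]\big)\ge K^{-2/w}.$$
Averaging gives $2\bar\lambda\ge(1/K-1/n)K^{-2/w}$. Let $n\to\infty$. $\blacksquare$

### F. Proof of Corollary 7

Achievability follows from Theorem 2, together with $\varepsilon^{\rm fix}_K\to0$ from Theorem 3. If $K$ is constant and $\varepsilon_K>0$, no positive rate is achievable, by Definition 2.

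For the upper bound, suppose that $\lambda$ and the leakage are at most $\epsilon$. The error is also at most $\epsilon$ when the states are i.i.d. with law $q$. Since $\Theta$ is independent of $(M,Y_q^N)$, Fano's inequality gives
$$(1-\epsilon)\log n\le \min_qI(M;Y_q^N)-\max_{s^N}I(M;Z^N(s^N))+\log K_N+1+\epsilon.$$
Divide by $N$ and apply (2). $\blacksquare$

## VI. Discussions and Implications

### A. Two examples

**Example 1.** *(Adder channels)* Let $Y=X+S$ over the integers, with $X\in\{0,1\}$ and $S\in\{0,\dots,L\}$. The two rows of each $W_q$ have different means, so $C^{RC}>0$. The choice $S=x_1+\dots+x_L$ symmetrizes the channel. Symmetrizing with $L+1$ arguments would make the mean of $S$ increase by one with each argument, which is impossible. Hence the symmetrizability is $L$.

For $L=1$, the floor is exactly $1/(2K)$, with or without a seed. For $L=2$, it is $2/3$ with no description and $5/12$ with one bit. In general, the least $K$ with $\varepsilon_K\le\epsilon$ is asymptotic to $L/((L+1)\epsilon)$ as $\epsilon\to0$. The same is true for every symmetrizable binary-input AVC.

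**Example 2.** *(One bit suffices)* Here is a six-state version of Theorem 5 for $L=1$. Let $\mathcal X=\{0,1,*\}$, and let a state be a pair $(x',v)\in\mathcal X\times\mathbb Z_2$. The output is the unordered set $\{x,x'\}$ together with the bit
$$v\oplus\mathbf 1\{x=1,\ x'=0\}.$$
A uniform $v$ symmetrizes the channel. No output is possible under all three inputs, so $C^{RC}>0$.

Use one position for each pair $i<j$ of messages. At this position, $i$ sends $0$, $j$ sends $1$, and all other messages send $*$. The description is the parity of all the bits $v$.

At most two messages are consistent with the received sets. Suppose that $i<j$ both are. Then the set at their own position is $\{0,1\}$, and every other set contains $*$. No bit is flipped if $i$ was sent, and exactly one is flipped if $j$ was sent. The parity therefore decides without error, for any number of messages.

By Theorem 2, one bit raises the secrecy capacity from zero to $C_s^{RC}(\mathcal W,\mathcal V)$, for any wiretap AVC $\mathcal V$. Now replace the output by a uniform symbol with an arbitrarily small positive probability. The channel remains symmetrizable, and by Theorem 6 no bounded number of bits gives positive capacity.

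### B. Comparison with full state knowledge and with CR

Full state knowledge has two effects in [1]. It makes CR unnecessary, and it can raise the secrecy capacity above the value achieved with CR. Corollary 7 separates them. Any unbounded number of bits produces the first effect, while $o(N)$ bits never produce the second.

A description can also be worth more than the same amount of CR. Suppose that the transmitter and the receiver share $K$-valued CR, with $K\ge L$, and that there is no description. The jammer draws one sample from the code belonging to each of the $L$ most likely values, and applies $U$ to these samples.

With probability at least $L/K$, the actual value is among those $L$. In that case the true sample and one impostor are exchangeable, so the error is at least $(1-1/n)/2$. The floor with $K$-valued CR is therefore at least $L/(2K)$. For $L\ge2$ and large $K$, this exceeds $\psi(K,L)$. Thus a randomly drawn $K$-valued description is strictly better on every such AVC.

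## VII. Conclusion

The gap between stochastic and random codes is closed by very little knowledge of the states. For any AVWC whose main channel has positive random code capacity, $\log(1/\epsilon)+O(1)$ bits give error $\epsilon$ at all rates below the random code secrecy capacity. With a randomly drawn description, the exact floor has been found for binary inputs in terms of $\psi$, along with the exact range of floors at each symmetrizability.

Two questions are not settled here. For three or more input letters, we have no general criterion for $\varepsilon_K=0$. For binary input and $L\ge2$, the floor of fixed descriptions is determined only up to a factor depending on $L$.

## Appendix A. Proof of Proposition 1

The case $L=0$ is trivial, so let $L\ge1$.

**Lower bound.** For $i\in B$, let $n_i$ be the number of faces with the color of $B\setminus\{i\}$. Then
$$L+1-\nu_\chi(B)=\sum_{i\in B}\frac{n_i-1}{n_i}\ge\frac1{L+1}\sum_{i\in B}(n_i-1).$$
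Condition on the common $L-1$ elements of two faces. The remaining two elements form a uniform pair from a set of $k-L+1$ points colored with $K$ colors. By the Cauchy–Schwarz inequality, the two faces have the same color with probability at least $1/K-o(1)$ as $k\to\infty$.

The expectation of the right side is thus at least $L/K-o(1)$, which proves the bound. Equality is clear for $K=1$. For $L=1$ it is attained by color classes of nearly equal size.

**Upper bound.** We use a polynomial analogue of the familiar edge coloring by the directions of an affine plane. Assign independent uniform points $(\alpha_j,\beta_j)\in\mathbb F_p^2$ to the elements $j\in[k]$. If the $\alpha_j$ are distinct on an $L$-set, its color is the coefficient of $z^{L-1}$ in the polynomial of degree less than $L$ through its points. All other $L$-sets receive independent uniform colors from $\mathbb F_p$.

Fix $B$ and condition on the $\alpha_j$. Suppose first that they are distinct on $B$. Two faces share $L-1$ points, so they have the same color only if they have the same polynomial. In that case all $L+1$ points lie on this polynomial, an event of probability $1/p$. Then $\nu_\chi(B)=1$, and otherwise $\nu_\chi(B)=L+1$. The conditional mean of $L+1-\nu_\chi(B)$ is therefore $L/p$.

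For arbitrary $\alpha_j$, two faces have the same color with probability $1/p$. This is clear if either color is drawn independently. Otherwise, the color of $B\setminus\{i\}$ is linear in $\beta_j$ with a non-zero coefficient, while the color of $B\setminus\{j\}$ does not involve $\beta_j$. Hence the conditional mean of $L+1-\nu_\chi(B)$ is at most $\binom{L+1}2/p$.

The $\alpha_j$ fail to be distinct on $B$ with probability at most $\binom{L+1}2/p$. Altogether,
$$E[L+1-\nu_\chi(B)]\le\frac Lp+\binom{L+1}2^2\frac1{p^2}.$$
Some coloring does at least as well as this average. Dividing by $L+1$ gives the stated bound. The limit follows because the largest prime $p\le K$ satisfies $p/K\to1$.

Finally, by Goodman's theorem [18], the least fraction of monochromatic triangles in a two-coloring of the edges of a complete graph tends to $1/4$. Hence $\psi(2,2)=1-(2-1/4)/3=5/12$. $\blacksquare$

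## Appendix B. Proof of Lemma 9

We prove that, for every positive function $f$,
$$E\big[\ln E[f(S^N)|Y^N]\big]\ge w^{-1}\ln E[f(S^N)^w]. \tag{9}$$
The lemma follows by letting $f$ decrease to the indicator of $\mathcal A$.

For $u>0$ and $z=w+(1-w)u$, we have
$$\ln z+w(u-1)\ge(u^w-1)/w. \tag{10}$$
Indeed, equality holds at $u=1$, and the derivative of the difference is $(1-w)/z+w-u^{w-1}$. For $u\ge1$, the inequality of arithmetic and geometric means gives $(1-w)/z+w\ge z^{w-1}\ge u^{w-1}$. For $u\le1$, we have $(1-w)/z+w\le1/z\le u^{w-1}$, because $u^{1-w}\le z\le1$. This proves (10).

Let $N=1$ and normalize $E[f]=1$. Write $P_{S|Y}=wP_S+(1-w)P'$, where $P'$ is a channel that carries $P_Y$ to $P_S$. By Jensen's inequality and (10),
$$E\big[\ln E[f|Y]\big]\ge E\big[\ln(w+(1-w)f(S))\big]\ge\frac{E[f^w]-1}w\ge \frac{\ln E[f^w]}w.$$

For $N>1$, let $f_1(s_1,y_2^N)=E[f(s_1,S_2^N)|Y_2^N=y_2^N]$. Apply in turn the case $N=1$, the convexity of $g\mapsto\ln E[e^g]$, and the induction hypothesis. The left side of (9) is then at least
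$$\frac1wE_{Y_2^N}\ln E_{S_1}[f_1^w]\ \ge\ \frac1w\ln E_{S_1}\exp\big(wE_{Y_2^N}[\ln f_1]\big)\ \ge\ \frac1w\ln E[f^w].\qquad\blacksquare$$
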